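\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\nxt}{\mathit{next}}

\begin{document}
\title{The Meta-rotation Poset for Student-Project Allocation: A Short Proof via Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Meta-rotation Poset via Cutoffs}
\institute{}
\maketitle

\begin{abstract}
We consider the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), in which preferences are strict and both projects and lecturers have capacities. Ayegba and Olaosebikan showed that the stable matchings of any instance correspond one-to-one with the closed subsets of its \emph{meta-rotation poset}.

We give a short proof of their theorem. Each project receives a \emph{cutoff} that accounts for its own capacity and for that of its lecturer. A single count, comparing the cutoffs of two arbitrary stable matchings, then replaces most of the original case analysis. The only result we import is the classical theorem on the student-optimal and lecturer-optimal stable matchings. We use no lattice theory, and obtain the distributive lattice of stable matchings as a consequence.
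\end{abstract}

\section{Introduction}
In a stable matching problem, agents are to be paired so that no two of them would rather be with each other than keep what they were given~\cite{GS}. In the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), students rank projects, the lecturers who offer the projects rank students, and every project and every lecturer has a capacity. Abraham, Irving and Manlove extended the Gale--Shapley algorithm to this model and proved the following theorem, the only result that we use without proof.

\begin{theorem}[\cite{AIM}]
\label{thm:aim}
All stable matchings of a \textsc{spa-s} instance assign the same set of students. There is a stable matching $M_S$, called \emph{student-optimal}, that gives each of these students the best project she has in any stable matching. There is also a stable matching $M_L$, called \emph{lecturer-optimal}, that gives each of them the worst.
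\end{theorem}

Exponentially many stable matchings may lie between these two. For the Stable Marriage problem, Irving and Leather~\cite{IL} represented them all as the closed subsets of a poset of \emph{rotations}; see also~\cite{GI}. Cai and Thomas~\cite{CT} streamlined the proof, working with the covering relation of the lattice of stable matchings. Under the name \emph{meta-rotations}, the idea was carried over to the many-to-many~\cite{BAM} and Hospitals--Residents~\cite{CMS} problems. Ayegba and Olaosebikan~\cite{AO} established the correspondence for \textsc{spa-s}. Their proof passes through fourteen lemmas, two of them taken from their proof with Manlove that the stable matchings form a distributive lattice~\cite{AOM}. Much of its length comes from asking repeatedly whether a project is full in each of two matchings, and whether a student moves between projects of one lecturer.

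The theory of choice functions offers another route, since \textsc{spa-s} fits into Fleiner's matroid framework~\cite{AIM,Fleiner}. Faenza and Zhang~\cite{FZ} construct a rotation poset for substitutable, consistent and cardinally monotone choice functions. Karzanov~\cite{Karzanov} gives a more direct construction when one side has linear preferences, and his is the general treatment closest to ours. Both take Alkan's lattice theorem~\cite{Alkan} as their starting point. The former then passes through a ring of sets, while the latter shows that rotations commute and that sets of rotations respect meets and joins. To recover the theorem of~\cite{AO} in this way, one must also identify the resulting rotations with meta-rotations.

\medskip
\textbf{Our Contributions.}
We prove the theorem of~\cite{AO} for every \textsc{spa-s} instance, with the same meta-rotations and the same order (Theorem~\ref{thm:main}). There are three simplifications. First, cutoffs reduce the three kinds of blocking pair to one inequality. Second, one count (Lemma~\ref{lem:count}) shows that, for \emph{any} stable matchings $M$ and $N$, the set of students who prefer $M$ to $N$ is closed under the map $\nxt_M$ whose cycles are the meta-rotations exposed in $M$. Third, because $M$ and $N$ need not be comparable, this closure property yields the correspondence with no meets, joins or commutation arguments.

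Several ingredients are borrowed. Cutoffs are a standard description of stable matchings~\cite{AL}, also in the presence of common quotas~\cite{BM}. Our count is modelled on the decomposition lemma for stable marriage~\cite{GSo}. Following pointers into a cycle, and approaching a target matching by eliminating such cycles, are techniques of~\cite{GI,IL} that also appear in~\cite{AO,Karzanov}. Lemmas~\ref{lem:next}--\ref{lem:reach} have counterparts in these works. The contribution here is the shorter derivation.

\section{Preliminaries}
An instance $I$ of \textsc{spa-s} has finite sets of students, projects and lecturers. The projects are partitioned into sets $P_l$, where $P_l$ consists of those offered by lecturer $l$. Each student strictly ranks the projects she finds acceptable, and prefers all of them to being unassigned. Each lecturer $l$ strictly ranks the students who find some project of $P_l$ acceptable. Projects $p$ and lecturers $l$ have positive integer capacities $c_p$ and $d_l$.

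A \emph{matching} $M$ is a set of pairs $(s,p)$, with $p$ acceptable to $s$, that contains each student at most once and respects all capacities. We write $M(s)$ for the assignment of student $s$. If $x$ is a project, a set of projects or a lecturer, $M(x)$ is the set of students assigned to $x$. A project or lecturer is \emph{full} if its capacity is reached, and \emph{undersubscribed} otherwise.

\begin{definition}[Stability]
\label{def:stable}
Let $p\in P_l$. The pair $(s,p)$ \emph{blocks} a matching $M$ if $s$ prefers $p$ to $M(s)$ and, in $M$,
\begin{enumerate}[label=(\alph*)]
\item neither $p$ nor $l$ is full; or
\item $l$ is full but $p$ is not, and $s$ belongs to $M(l)$ or is preferred by $l$ to its worst member; or
\item $p$ is full, and $s$ is preferred by $l$ to the worst member of $M(p)$.
\end{enumerate}
If no pair blocks $M$, then $M$ is \emph{stable}.
\end{definition}

\begin{definition}[Dominance]
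For stable matchings $M$ and $N$, let $D(M,N)$ be the set of students $s$ who prefer $M(s)$ to $N(s)$. Then $M$ \emph{dominates} $N$, written $M\preceq N$, if $D(N,M)=\emptyset$.
\end{definition}

By Theorem~\ref{thm:aim}, every stable matching $M$ satisfies $M_S\preceq M\preceq M_L$. In particular, $D(M,M_L)$ is the set of students with $M(s)\ne M_L(s)$, and it contains $D(M,N)$ for every stable $N$.

\section{Structural results involving cutoffs}
We append a symbol $\bot$ to the end of every lecturer's list. We write $u>v$ if $u$ comes before $v$ on the list of the lecturer concerned, so larger means better. For a project or lecturer $x$, let $w_M(x)$ be the worst student in $M(x)$ if $x$ is full in $M$, and let $w_M(x)=\bot$ otherwise.

\begin{definition}[Cutoff]
The \emph{cutoff} of a project $p\in P_l$ in a matching $M$ is
\[
t_M(p)=\max\{w_M(p),\,w_M(l)\}.
\]
\end{definition}
As $M(p)\subseteq M(l)$, the cutoff equals $w_M(p)$ if $p$ is full, and $w_M(l)$ otherwise.

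\medskip
\noindent\textbf{Example:} The instance in Figure~\ref{fig:ex} has $M_S=\{(s_1,p_1),(s_2,p_3)\}$ and $M_L=\{(s_1,p_3),(s_2,p_2)\}$. The cutoffs of $p_1,p_2,p_3$ are $s_1,s_1,s_2$ in $M_S$ and $s_2,s_2,s_1$ in $M_L$. All three rise, although $p_1$ goes from full to empty.

\begin{figure}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\hline
Students' preferences & Lecturers' preferences & Offers\\
\hline
$s_1$: $p_1\ p_3$ & $l_1$: $s_2\ s_1$ & $p_1,p_2$\\
$s_2$: $p_3\ p_2$ & $l_2$: $s_1\ s_2$ & $p_3$\\
\hline
\end{tabular}
\caption{An instance in which every capacity is $1$.}
\label{fig:ex}
\end{figure}

\begin{lemma}
\label{lem:cutoff}
Let $M$ be a matching.
\begin{enumerate}[label=(\roman*)]
\item If $(s,p)\in M$, then $s\ge t_M(p)$, with equality if $s$ is the cutoff of some project in $M$.
\item $M$ is stable if and only if $s<t_M(p)$ whenever $s$ prefers $p$ to $M(s)$.
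\end{enumerate}
\end{lemma}

\begin{proof}
Let $l$ offer $p$. In (i), the inequality holds because $s\in M(p)\subseteq M(l)$. If $s$ is a cutoff, then $s=w_M(x)$ for some $x$ to which she is assigned. Thus $x\in\{p,l\}$ and $s\le t_M(p)$.

For (ii), let $s$ prefer $p$ to $M(s)$, so that $s\notin M(p)$. In the situations (a), (b) and (c) of Definition~\ref{def:stable}, the cutoff of $p$ is $\bot$, $w_M(l)$ and $w_M(p)$ respectively. In each of them, $(s,p)$ blocks $M$ exactly when $s\ge t_M(p)$.\qed
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}
\label{lem:count}
Let $M$ and $N$ be stable matchings, and let $Q$ be the set of projects $p$ with $t_N(p)>t_M(p)$. Then:
\begin{enumerate}[label=(\roman*)]
\item every student in $D(M,N)$ is assigned in $N$ to a project of $Q$;
\item for every $p\in Q$, the cutoff $t_M(p)$ is a student in $D(M,N)$.
\end{enumerate}
\end{lemma}

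\begin{proof}
Write $D=D(M,N)$. We apply Lemma~\ref{lem:cutoff} twice. If $s\in D$ and $p=M(s)$, then $t_N(p)>s\ge t_M(p)$, so $p\in Q$. If $p=N(s)\in Q$, then $s\ge t_N(p)>t_M(p)$, so $s$ does not prefer $p$ to $M(s)$. Hence
\begin{equation}
\label{eq:incl}
D\subseteq M(Q)\qquad\text{and}\qquad N(Q)\subseteq D\cup\{s: M(s)=N(s)\}.
\end{equation}
It follows that $N(Q)\subseteq M(Q)$. In the other direction, we show that $|M(Q_l)|\le|N(Q_l)|$ for each lecturer $l$, where $Q_l=Q\cap P_l$.

\smallskip
\noindent\textbf{Case (A):} $w_N(l)\le w_M(l)$. Each $p\in Q_l$ has $t_N(p)>t_M(p)\ge w_N(l)$, and so is full in $N$. The inequality follows, and equality requires every project of $Q_l$ to be full in $M$.

\smallskip
\noindent\textbf{Case (B):} $w_N(l)>w_M(l)$. Then $l$ is full in $N$. Each $p\in P_l\setminus Q$ has $t_M(p)\ge t_N(p)>w_M(l)$, and so is full in $M$. If $c$ is the total capacity of $P_l\setminus Q$, then
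\[
|M(Q_l)|=|M(l)|-c\le d_l-c\le|N(Q_l)|,
\]
and equality requires $l$ to be full in $M$.

\smallskip
Summing over the lecturers, we conclude that $N(Q)=M(Q)$ and that equality holds for every $l$. Part (i) now follows from~\eqref{eq:incl}.

For (ii), let $p\in Q_l$ and $u=t_M(p)$. If $p$ is full in $M$, then $u\in M(p)$ and $u<t_N(p)$. If not, the equality conditions show that we are in Case~(B) with $l$ full in $M$, so $u=w_M(l)\in M(l)$ and $u<w_N(l)$. Either way, $u$ is a student whose project $q=M(u)$ satisfies $u<t_N(q)$. By Lemma~\ref{lem:cutoff}(i), $N(u)\ne q$ and $q\in Q$. Thus $u\in M(Q)=N(Q)$, and~\eqref{eq:incl} gives $u\in D$.\qed
\end{proof}

\section{Meta-rotations}
The two definitions below are those of~\cite{AO}.

\begin{definition}[Next project]
\label{def:next}
Let $M$ be stable and let $s$ be a student with $M(s)\ne M_L(s)$. Her \emph{next project} $s_M(s)$ is the first project $p$ after $M(s)$ on her list such that, with $l$ its lecturer, either
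\begin{enumerate}[label=(\roman*)]
\item $p$ is full in $M$ and $s>w_M(p)$; or
\item $l$ is full in $M$, $p$ is not, and $s>w_M(l)$.
\end{enumerate}
The student $\nxt_M(s)$ is $w_M(p)$ in the first case and $w_M(l)$ in the second.
\end{definition}

In terms of cutoffs, the condition on $p$ reads $s>t_M(p)\ne\bot$, and we have $\nxt_M(s)=t_M(s_M(s))$.

\begin{definition}[Meta-rotation and elimination]
Let $M$ be stable. If the students $s_0,\dots,s_{r-1}$ form a cycle of the map $\nxt_M$, then $\rho=\{(s_i,M(s_i)):0\le i<r\}$ is a \emph{meta-rotation}, said to be \emph{exposed} in $M$. We write $s_i\in\rho$ for its students. \emph{Eliminating} $\rho$ moves each $s\in\rho$ to $s_M(s)$ and moves nobody else. The result is denoted by $M/\rho$.
\end{definition}

In~\cite{AO} it is also required that $r\ge2$ and that each $s_i$ be the worst student on her project. Both conditions are automatic, since $\nxt_M(s)$ differs from $s$ and is the worst student of her project or of her lecturer. We regard a meta-rotation as a set of pairs; Remark~\ref{rem:order} shows that this set determines the cyclic order.

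\subsection{Identifying and eliminating meta-rotations}
Lemma~\ref{lem:next} is the closure property announced in the introduction. Lemma~\ref{lem:stable} shows that elimination preserves stability.

\begin{lemma}
\label{lem:next}
Let $M$ and $N$ be stable matchings and let $s\in D(M,N)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $s_M(s)$ exists, and is the first project $p$ after $M(s)$ on the list of $s$ with $s>t_M(p)$;
\item $s_M(s)$ comes no later than $N(s)$ on that list;
\item $\nxt_M(s)\in D(M,N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ as in Lemma~\ref{lem:count}. The project $q=N(s)$ lies in $Q$, so $s\ge t_N(q)>t_M(q)$. Hence there is a first project $p$ after $M(s)$ with $s>t_M(p)$, and it comes no later than $q$. If $p\ne q$, the stability of $N$ gives $t_N(p)>s>t_M(p)$. So $p\in Q$ in any case, and $t_M(p)\in D(M,N)$ by Lemma~\ref{lem:count}(ii). In particular $t_M(p)\ne\bot$, whence $p=s_M(s)$ and $t_M(p)=\nxt_M(s)$.\qed
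\end{proof}

\begin{lemma}
\label{lem:stable}
If $\rho$ is exposed in a stable matching $M$, then $M/\rho$ is a stable matching.
\end{lemma}

\begin{proof}
Put $M'=M/\rho$, and say that $s\in\rho$ \emph{displaces} $\nxt_M(s)$. Each student of $\rho$ is displaced exactly once. A student moves to a project of lecturer $l$ if and only if she displaces a member of $M(l)$. Hence the following holds whenever $x$ is a lecturer:
\begin{itemize}
\item[$(*)$] $M'(x)$ arises from $M(x)$ by replacing each of its students in $\rho$ with the strictly better student who displaces her.
\end{itemize}
In particular, every lecturer keeps the same number of students. A student who moves to project $p$ displaces $t_M(p)$. So $p$ gains at most one student, and if $p$ is full and gains one, it also loses one. Thus $M'$ is a matching.

Statement $(*)$ also holds when $x$ is a project $p\in P_l$ with $t_M(p)>w_M(l)$. Indeed, then $t_M(p)\in M(p)$ and $w_M(l)\notin M(p)$, so $p$ is the only project whose cutoff lies in $M(p)$. Consequently every project $p\in P_l$ has $t_M(p)=w_M(x)$ for some $x\in\{p,l\}$ that satisfies $(*)$. Since $t_{M'}(p)\ge w_{M'}(x)$, we obtain
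\begin{equation}
\label{eq:rise}
t_{M'}(p)\ge t_M(p),\quad\text{with strict inequality if } t_M(p)\in\rho.
\end{equation}

Now let $s$ prefer $p$ to $M'(s)$. If she prefers $p$ to $M(s)$, then $s<t_M(p)$. Otherwise $s\in\rho$, and $p$ either equals $M(s)$ or lies strictly between $M(s)$ and $s_M(s)$. Then $s\le t_M(p)$, by Lemma~\ref{lem:cutoff}(i) in the first case and by Lemma~\ref{lem:next}(i) with $N=M_L$ in the second. In every case~\eqref{eq:rise} gives $s<t_{M'}(p)$, so $M'$ is stable by Lemma~\ref{lem:cutoff}(ii).\qed
\end{proof}

\subsection{Meta-rotations and stable matchings}
The rest of the proof uses only Theorem~\ref{thm:aim} and Lemmas~\ref{lem:next} and~\ref{lem:stable}. We define the closed set of a stable matching $N$ directly from $N$:
\[
R(N)=\{\rho : \rho\text{ is a meta-rotation, and $s$ prefers $p$ to $N(s)$ for all }(s,p)\in\rho\}.
\]
Let $M$ be stable and let $s\in D(M,M_L)$. By Lemma~\ref{lem:next}, the sequence $s$, $\nxt_M(s)$, $\nxt_M(\nxt_M(s)),\dots$ never stops, so it enters a cycle. We say that $s$ \emph{leads to} the corresponding meta-rotation exposed in $M$. A student of an exposed meta-rotation leads to that meta-rotation.

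\begin{lemma}
\label{lem:lead}
Let $M$ and $N$ be stable matchings. If $s\in D(M,N)$ and $s$ leads to $\sigma$ in $M$, then $\sigma\in R(N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:next}(iii), the whole sequence starting at $s$ lies in $D(M,N)$.\qed
\end{proof}

\begin{lemma}
\label{lem:step}
If $\rho$ is exposed in a stable matching $M$, then $\rho\notin R(M)$ and $R(M/\rho)=R(M)\cup\{\rho\}$.
\end{lemma}

\begin{proof}
The definitions give $\rho\notin R(M)$ and $R(M)\cup\{\rho\}\subseteq R(M/\rho)$. Let $\sigma\in R(M/\rho)\setminus R(M)$, and let $N$ be a stable matching in which $\sigma$ is exposed.

Consider any $s\in\sigma$. As $\sigma\notin R(M)$, Lemma~\ref{lem:lead} gives $s\notin D(N,M)$. As $\sigma\in R(M/\rho)$, she prefers $N(s)$ to $(M/\rho)(s)$. Therefore $s\in\rho$, and she prefers $N(s)$ to $s_M(s)$. By Lemma~\ref{lem:next}(ii), $s\notin D(M,N)$. Hence $M(s)=N(s)$, and we have shown that $\sigma\subseteq\rho$ as sets of pairs.

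Any $s\in\sigma$ is now a student of $\rho$ who lies in $D(M,N/\sigma)$ but not in $D(M,N)$. So $\rho\in R(N/\sigma)\setminus R(N)$ by Lemma~\ref{lem:lead}. The previous paragraph, with $(M,\rho)$ and $(N,\sigma)$ interchanged, gives $\rho\subseteq\sigma$.\qed
\end{proof}

An \emph{elimination sequence} starts at $M_S$ and, at each of zero or more steps, eliminates a meta-rotation exposed in the current matching.

\begin{lemma}
\label{lem:reach}
Every stable matching $N$ is the end of an elimination sequence. Every such sequence eliminates exactly the members of $R(N)$, once each.
\end{lemma}

\begin{proof}
Suppose that $M$ is stable, $M\preceq N$ and $M\ne N$. Choose $s\in D(M,N)$, and let $s$ lead to $\sigma$ in $M$. All students of $\sigma$ lie in $D(M,N)$ by Lemma~\ref{lem:lead}, so $M/\sigma\preceq N$ by Lemma~\ref{lem:next}(ii). Each elimination moves students down their lists, so repeating this step from $M_S$ reaches $N$. The second claim follows from Lemma~\ref{lem:step}, because $R(M_S)=\emptyset$ by Theorem~\ref{thm:aim}.\qed
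\end{proof}

\section{Meta-rotation poset}
We now order the meta-rotations and show that $R$ is the required correspondence.

\begin{definition}[Meta-rotation poset]
A meta-rotation $\sigma$ \emph{precedes} a meta-rotation $\rho$, written $\sigma\lhd\rho$, if $\sigma$ is eliminated in every elimination sequence that ends at a matching in which $\rho$ is exposed. The \emph{meta-rotation poset} $\Pi(I)$ is the set of meta-rotations of $I$ with this relation. A subset is \emph{closed} if it contains all predecessors of its members.
\end{definition}

By Lemma~\ref{lem:reach},
\begin{equation}
\label{eq:order}
\sigma\lhd\rho\iff\sigma\in R(N)\text{ for every stable $N$ in which $\rho$ is exposed.}
\end{equation}

\begin{proposition}
\label{prop:poset}
The set $R(N)$ is closed for every stable matching $N$, and $\lhd$ is a strict partial order.
\end{proposition}

\begin{proof}
Let $\sigma\lhd\rho$ and $\rho\in R(N)$. By Lemma~\ref{lem:reach}, some elimination sequence ends at $N$, and it eliminates $\rho$. It must eliminate $\sigma$ earlier, so $\sigma\in R(N)$. Thus $R(N)$ is closed, which together with~\eqref{eq:order} gives transitivity. Irreflexivity follows from~\eqref{eq:order} and Lemma~\ref{lem:step}.\qed
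\end{proof}

In~\cite{AO} the order is presented through chains of immediate predecessors. This gives the same poset, since a finite order is generated by its covering relation.

\begin{theorem}
\label{thm:main}
For every \textsc{spa-s} instance $I$, the map $M\mapsto R(M)$ is a bijection from the stable matchings of $I$ to the closed subsets of $\Pi(I)$. The matching corresponding to a closed subset is obtained from $M_S$ by eliminating its members in any order consistent with $\lhd$. Moreover, $M\preceq N$ if and only if $R(M)\subseteq R(N)$.
\end{theorem}

\begin{proof}
Each $R(M)$ is closed by Proposition~\ref{prop:poset}. If $M\preceq N$, then $R(M)\subseteq R(N)$ by definition. If not, choose $s\in D(N,M)$. The meta-rotation to which $s$ leads in $N$ lies in $R(M)\setminus R(N)$, by Lemmas~\ref{lem:lead} and~\ref{lem:step}. This proves the last assertion, and with it that $R$ is injective.

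We claim that if $M$ is stable, $\rho\notin R(M)$, and $R(M)$ contains all predecessors of $\rho$, then $\rho$ is exposed in $M$. Fix a student $s\in\rho$, and let $N$ be any stable matching in which $\rho$ is exposed. Since $\rho\notin R(M)$, Lemma~\ref{lem:lead} gives $s\notin D(N,M)$. As $s$ prefers $N(s)$ to $(N/\rho)(s)$, it follows that $s\in D(M,N/\rho)$. So $s$ leads in $M$ to some meta-rotation $\sigma$, and by Lemmas~\ref{lem:lead} and~\ref{lem:step},
\[
\sigma\in R(N/\rho)=R(N)\cup\{\rho\}.
\]
But $\sigma$ depends only on $M$ and $s$, and not on $N$. If $\sigma\ne\rho$, then~\eqref{eq:order} therefore gives $\sigma\lhd\rho$, so $\sigma\in R(M)$. This is impossible, as $\sigma$ is exposed in $M$. Hence $\sigma=\rho$, which proves the claim.

Finally, list the members of a closed subset as $\rho_1,\dots,\rho_k$ in any order consistent with $\lhd$. Put $M_0=M_S$, so that $R(M_0)=\emptyset$. Suppose that $M_{i-1}$ is stable and $R(M_{i-1})=\{\rho_1,\dots,\rho_{i-1}\}$. By the claim, $\rho_i$ is exposed in $M_{i-1}$. By Lemmas~\ref{lem:stable} and~\ref{lem:step}, $M_i=M_{i-1}/\rho_i$ is stable and $R(M_i)=\{\rho_1,\dots,\rho_i\}$. By induction, $R(M_k)$ is the given subset.\qed
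\end{proof}

Unions and intersections of closed subsets are closed, so we recover the main result of~\cite{AOM}.

\begin{corollary}
Under dominance, the stable matchings of a \textsc{spa-s} instance form a distributive lattice.
\end{corollary}

\begin{remark}
\label{rem:order}
Theorem~\ref{thm:main} is unchanged if meta-rotations are taken to be cyclically ordered lists. To see this, let the set $\rho$ be exposed in both $M$ and $N$, and let $s\in\rho$. Lemma~\ref{lem:next}(ii), applied to $M$ and $N/\rho$, shows that $s_M(s)$ comes no later than $s_N(s)$. By symmetry they are the same project, say $p\in P_l$. If $\rho$ contains a pair $(v,p)$, then $\nxt_M(s)=v=\nxt_N(s)$ by Lemma~\ref{lem:cutoff}(i). Otherwise $\nxt_M(s)=w_M(l)$, which happens for at most one $s\in\rho$ per lecturer. Now $\nxt_M$ and $\nxt_N$ both map the students of $\rho$ who enter a project of $l$ bijectively onto those who leave one. They agree at all points but at most one, and so they agree everywhere.
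\end{remark}

\section{Conclusion}
We have reproved the correspondence of~\cite{AO} between the stable matchings of a \textsc{spa-s} instance and the closed subsets of its meta-rotation poset. Once stability is expressed through cutoffs, the two levels of capacity call for an argument at only two points of the proof: the count in Lemma~\ref{lem:count} and the rise of the cutoffs in Lemma~\ref{lem:stable}.

The proof relies on strict preferences. We leave open whether a similar count can handle strongly stable or super-stable matchings when the lists contain ties.

\begin{thebibliography}{99}

\bibitem{AIM}
Abraham, D.J., Irving, R.W., Manlove, D.F.: Two algorithms for the Student-Project Allocation problem. J. Discrete Algorithms \textbf{5}(1), 73--90 (2007)

\bibitem{Alkan}
Alkan, A.: A class of multipartner matching markets with a strong lattice structure. Econ. Theory \textbf{19}(4), 737--746 (2002)

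\bibitem{AO}
Ayegba, P., Olaosebikan, S.: The meta-rotation poset for Student-Project Allocation. arXiv:2505.13428 (2025). An earlier version, with D.~Manlove, is titled \emph{Meta-Rotations in the Student Project Allocation problem}

\bibitem{AOM}
Ayegba, P., Olaosebikan, S., Manlove, D.: Structural aspects of the Student Project Allocation problem. arXiv:2501.18343 (2025)

\bibitem{AL}
Azevedo, E.M., Leshno, J.D.: A supply and demand framework for two-sided matching markets. J. Polit. Econ. \textbf{124}(5), 1235--1268 (2016)

\bibitem{BAM}
Bansal, V., Agrawal, A., Malhotra, V.S.: Polynomial time algorithm for an optimal stable assignment with multiple partners. Theor. Comput. Sci. \textbf{379}(3), 317--328 (2007)

\bibitem{BM}
Bir\'o, P., McBride, I.: Integer programming methods for special college admissions problems. arXiv:1408.6878 (2014)

\bibitem{CT}
Cai, L., Thomas, C.: Representing all stable matchings by walking a maximal chain. arXiv:1910.04401 (2019)

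\bibitem{CMS}
Cheng, C., McDermid, E., Suzuki, I.: A unified approach to finding good stable matchings in the hospitals/residents setting. Theor. Comput. Sci. \textbf{400}, 84--99 (2008)

\bibitem{FZ}
Faenza, Y., Zhang, X.: Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763 (2020)

\bibitem{Fleiner}
Fleiner, T.: A fixed-point approach to stable matchings and some applications. Math. Oper. Res. \textbf{28}(1), 103--126 (2003)

\bibitem{GS}
Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly \textbf{69}(1), 9--15 (1962)

\bibitem{GSo}
Gale, D., Sotomayor, M.: Some remarks on the stable matching problem. Discrete Appl. Math. \textbf{11}(3), 223--232 (1985)

\bibitem{GI}
Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)

\bibitem{IL}
Irving, R.W., Leather, P.: The complexity of counting stable marriages. SIAM J. Comput. \textbf{15}(3), 655--667 (1986)

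\bibitem{Karzanov}
Karzanov, A.V.: Stable matchings, choice functions, and linear orders. arXiv:2408.17067 (2024)

\end{thebibliography}
\end{document}
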